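# SHARP RATE EXPONENTS FOR THE LOCAL LINEAR CONDITIONAL MODE ESTIMATOR UNDER LEFT TRUNCATION WITH FRACTAL-TYPE REGRESSORS

Claude

*Autonomous unpublished manuscript*

We determine, up to a factor $n^{o(1)}$, the worst-case uniform rate in probability of the local linear conditional mode estimator for a left-truncated response. Small ball probabilities are of order $r^D$ and the locating function is locally centred. The conditional density is $b$-Hölder in the covariate and has a non-degenerate mode. The distribution functions of the truncation variable and the response satisfy $G\asymp F^\gamma$. Over deterministic bandwidths obeying the usual conditions, the best exponent has three regimes. When $\gamma D>5b/2$, the estimator is polynomially slower than the kernel one, and its exponent tends to zero as $\gamma\to\infty$ if and only if $D\ge 2b$. We also give a model that meets the stated hypotheses of Boudada and Leulmi and in which the estimator is not uniformly consistent. A simple trimming restores the kernel rate.

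*Keywords:* conditional mode, left truncation, local linear estimator, functional regressors, lower bound, leverage

*Classification:* 62G07, 62G20, 62R10, 62N99

## 1. INTRODUCTION

The conditional mode is usually estimated by maximizing an estimator of the conditional density. Kernel methods are studied in [6] for functional covariates and in [3] for vector covariates. Local linear smoothing is often preferred because of its bias properties [5]. It was carried over to functional covariates in [1] and [4].

Under left truncation, each observation is weighted by the inverse of the product-limit estimator of the truncation distribution function $G$. For kernel estimators of this kind, see [12] and [7]. Asymptotic normality of a local linear conditional density estimator is proved in [10]. Boudada and Leulmi [2] introduced the local linear conditional mode estimator for functional regressors. They state that it keeps its complete-data uniform rate, and they conclude that it outperforms the kernel estimator.

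Their condition on the left endpoints of $G$ and of the response distribution $F$ is $a_G\le a_F$, but the proof of their Lemma 3.5 divides by $G(a_F)$. This leaves open the case $G(a_F)=0$, which includes length-biased sampling. For linear functionals of $F$, that case is treated in [16] and [14] under $\int \mathrm dF/G<\infty$. We know of no lower bound, and no sharp uniform rate, for the local linear mode estimator in that case.

We show that the result of [2] does not extend to it, and we find what holds instead. Suppose that $G\asymp F^\gamma$, that small ball probabilities are of order $r^D$, and that the density is $b$-Hölder in the covariate. Put $s=D/b$. Under the assumptions of Sections 2 and 3, the best worst-case uniform rate over deterministic bandwidths is $n^{-\kappa+o(1)}$, where

$$
\kappa=\begin{cases}
\dfrac1{5+2s}, & \gamma s\le 5/2,\\[2mm]
\dfrac1{2s(1+\gamma)}, & \gamma s>5/2,\ s\ge2,\\[2mm]
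\dfrac{2-s+(2+s)/(1+\gamma)}{10+3s}, & \gamma s>5/2,\ s<2.
\end{cases}\tag{1}
$$

The kernel estimator achieves the exponent $1/(5+2s)$ for every $\gamma$. Our assumptions also cover the classical local linear estimator in $\mathbb R^D$.

The loss comes from the smallest responses. They lie far from the mode, so the kernel mode estimator does not use their large weights. The local linear estimator does use them, through its design matrix. Near the covariate of such a response, the fitted line tilts and magnifies both bias and noise. Related instabilities are known for local polynomials with sparse designs [13] and for averages with unbounded inverse weights [8].

Section 2 describes the model. Section 3 gives matching bounds for given bandwidths. Section 4 derives (1) and an inconsistency theorem, and Section 5 gives examples. The lemmas are proved in the Appendix.

## 2. MODEL AND ESTIMATION

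Let $X$ take values in a semi-metric space $(\mathcal F,d)$ with closed balls $B(x,r)$. The real response $Y$ has conditional density $f(y|x)$ and distribution function $F$. The truncation variable $T$ is independent of $(X,Y)$ and has distribution function $G$. Put $\mu=\mathbb P(Y\ge T)$.

We observe $n$ independent triples $(X_i,Y_i,T_i)$ drawn from the law of $(X,Y,T)$ given $Y\ge T$. The symbols $\mathbf P,\mathbf E$ refer to this sample, and $\mathbb P,\mathbb E$ to the law before truncation. The product-limit estimator of $G$ is

$$G_n(y)=\prod_{i:\,T_i>y}\Big(1-\frac1{N_i}\Big),\qquad N_i=\#\{k:T_k\le T_i\le Y_k\}.$$

Fix the law of $X$, a number $b\in(0,1]$ and a constant $L\ge36$. Let $\mathcal P$ be the class of conditional densities such that, for all $x,x'\in\mathcal F$ and $|y|\le2$,

$$L^{-1}\le f(y|x)\le L,\qquad L^{-1}\le-\partial_y^2f(y|x)\le L,\qquad |f(y|x)-f(y|x')|\le L\,d(x,x')^b,$$

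and such that $\partial_yf(\cdot|x)$ vanishes at a point $\theta(x)\in[-1,1]$. This point is the conditional mode on $[-1,1]$. With $a_0=1/(2L)$, we have $a_0\le F\le1-a_0$ on $[-3/2,3/2]$.

Let $K,H$ be kernels, $h=h_n$ and $g=g_n$ bandwidths, and $\beta:\mathcal F^2\to\mathbb R^q$ a locating function. Write $K_x(x')=K(d(x',x)/h)$ and $H_g(t)=g^{-1}H(t/g)$. The local linear estimator $f_n(y|x)$ is the intercept $a$ in

$$\min_{a\in\mathbb R,\ t\in\mathbb R^q}\ \sum_{i=1}^n\big[H_g(y-Y_i)-a-t^\top\beta(X_i,x)\big]^2\,\frac{K_x(X_i)}{G_n(Y_i)}.\tag{2}$$

Let $\theta_n(x)$ be its smallest maximizer on $[-1,1]$, with $\theta_n(x)=0$ if (2) is undefined or degenerate. For $q=1$ this is the estimator of [2]. Given $\mathcal S\subset\mathcal F$, we study

$$\mathcal E_n=\sup_{x\in\mathcal S}|\theta_n(x)-\theta(x)|.$$

Two other estimators serve for comparison. The kernel estimator $\theta_n^K(x)$ maximizes $\sum_iK_x(X_i)H_g(y-Y_i)/G_n(Y_i)$ on $[-1,1]$. The trimmed estimator $\theta_n^\circ(x)$ is obtained by restricting the sum in (2) to $|Y_i|\le3/2$, with $G_n$ unchanged.

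A common factor in the weights affects none of these estimators. We therefore choose $y_1$ with $F(y_1)=1-a_0$ and put

$$p_i=\frac{G_n(y_1)}{G(y_1)}\,\frac{\mu}{nG_n(Y_i)},\qquad \bar p_i=\frac\mu{nG(Y_i)}.$$

If $G(Y)>0$ almost surely, as it will be below, then for bounded $\varphi$

$$\mathbf E\sum_i\bar p_i\varphi(X_i,Y_i)=\mathbb E\varphi(X,Y).\tag{3}$$

Let $z_x(x')$ be the column vector $(1,\beta(x',x)/h)\in\mathbb R^{q+1}$ and let $e_1=(1,0,\dots,0)^\top$. Define

$$M_n(x)=h^{-D}\sum_ip_i\,(K_xz_xz_x^\top)(X_i),\qquad V_n(x,y)=h^{-D}\sum_ip_i\,(K_xz_x)(X_i)\,H_g(y-Y_i),$$

where $D$ is given in (A1) below. If $M_n(x)$ is positive definite, then $f_n=e_1^\top M_n^{-1}V_n$. Hence $\theta_n(x)$ maximizes $v(x)^\top V_n(x,\cdot)$, where

$$v(x)=\frac{M_n(x)^{-1}e_1}{e_1^\top M_n(x)^{-1}e_1}=\arg\min\{v^\top M_n(x)v:\ e_1^\top v=1\}.\tag{4}$$

The population counterparts are

$$M(x)=h^{-D}\mathbb E(K_xz_xz_x^\top)(X),\qquad m(x)=M(x)e_1,\qquad m_0(x)=e_1^\top m(x),$$

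$$V(x,y)=h^{-D}\mathbb E\big[(K_xz_x)(X)f_g(y|X)\big],\qquad f_g(\cdot|x)=H_g*f(\cdot|x).$$

## 3. THE UNIFORM RATE FOR GIVEN BANDWIDTHS

We use the following assumptions, in which $D,\gamma,r_0$ and the $C_k$ are positive constants.

**(A1)** $C_1r^D\le\mathbb P(X\in B(x,r))\le C_2r^D$ for all $x\in\mathcal F$ and $0<r\le1$. The set $\mathcal S$ contains a ball $B(x_0,r_0)$.

**(A2)** $\beta$ is Lipschitz in each argument, uniformly in the other, and $\beta(x,x)=0$. For all $x'\in\mathcal F$ and $r\le r_0$, some $x\in B(x',r)$ satisfies $|\beta(x',x)|\ge C_3r$.

**(A3)** $K\ge0$ is Lipschitz on $[0,\infty)$, vanishes on $[1,\infty)$, and $K(0)>0$. The kernel $H$ is a symmetric Lipschitz probability density supported in $[-1,1]$.

**(A4)** For $x\in\mathcal S$ and small $h$, $M(x)\succeq C_4I$ and $|m(x)-m_0(x)e_1|\le C_5h^b$.

**(A5)** $G=\Gamma\circ F$, where $\Gamma$ is a fixed continuous distribution function on $[0,1]$ with $C_6u^\gamma\le\Gamma(u)\le C_7u^\gamma$.

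**(A6)** The bandwidths are deterministic, $h\to0$, $g\to0$ and $nh^Dg/\ln n\to\infty$.

**Remark 3.1.** Assumption (A1) describes fractal-type covariates, as in [6]. The second part of (A4) says that $\beta$ is locally centred, and it is a quantitative analogue of the centring condition in (U6) of [2]. Both exclude $\beta=d$. Under (A5), $a_G=a_F$, the right endpoints satisfy $b_G\le b_F$, and $\int \mathrm dF/G<\infty$ exactly when $\gamma<1$. One may take $\Gamma=1$ on $[a_0,1]$. Thus the lower bounds hold even when no response near the mode is ever truncated.

Put

$$\varepsilon_n=n^{-1/(1+\gamma)},\qquad w_n=\frac{\varepsilon_n}{h^D},\qquad \sigma_n=\sqrt{\frac{\ln n}{nh^Dg}}.$$

The largest weight is of order $\varepsilon_n$, and $w_n$ compares it with the mass of a ball of radius $h$. The two relevant rates are

$$r_n^0=g+(h^b+\sigma_n)^{1/2},\qquad r_n=g+\big[(1+\sqrt{w_n})(h^b+\sigma_n)\big]^{1/2}.$$

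Throughout, $f\in\mathcal P$ may depend on $n$, so the bounds $O_{\mathbf P}$ and $o_{\mathbf P}$ are uniform over $\mathcal P$. Outer probability is used where needed. The letters $c,C$ denote positive constants independent of $n$ and $f$.

We write $a_n\approx a_n'$ if $a_n/a_n'=n^{o(1)}$, and $a_n\prec a_n'$ if $a_n/a_n'=O(n^{-\eta})$ for some $\eta>0$. A sequence $\delta_n$ is called *unavoidable* if

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal P}\mathbf P\big(\mathcal E_n\ge n^{-\eta}\delta_n\big)\ge\frac12\qquad\text{for every }\eta>0.$$

**Theorem 3.2.** Under (A1)–(A6), the following hold.

i) $\mathcal E_n=O_{\mathbf P}(r_n)$.

ii) The sequence $\min(1,r_n)$ is unavoidable.

iii) The uniform errors of $\theta_n^K$ and $\theta_n^\circ$ on $\mathcal S$ are $O_{\mathbf P}(r_n^0)$. So is the error of $\theta_n$ at any fixed $x\in\mathcal S$.

*Proof.* We use Lemmas 3.3–3.8, stated below. For any vector $v$ with first coordinate 1,

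$$v^\top V_n-m_0f=v^\top(V_n-V)+v^\top(V-m_0f_ge_1)+m_0(f_g-f).$$

Uniformly on $\mathcal S\times[-1,1]$, the first term is $|v|O_{\mathbf P}(\sigma_n)$ by Lemma 3.4. The second is $O(|v|h^b)$ by the Hölder condition and (A4). The third is $O(g^2)$ by (A3).

Moreover, $m_0\ge C_4$ and $f(\theta(x)|x)-f(y|x)\ge(y-\theta(x))^2/(2L)$. Every maximizer $\hat y$ of $v^\top V_n(x,\cdot)$ therefore satisfies

$$|\hat y-\theta(x)|^2\le Cg^2+|v|\,O_{\mathbf P}(h^b+\sigma_n).$$

Lemma 3.5 now gives i) and the pointwise part of iii). The kernel estimator corresponds to $v=e_1$. For $g\le1/2$, trimming leaves $V_n$ unchanged and replaces $M_n$ by the matrix $M_n^\circ$ of Lemma 3.4. The resulting $v$ is uniformly bounded with probability tending to one. This proves iii).

For ii), it suffices to argue along subsequences on which $\ln h/\ln n$ and $\ln g/\ln n$ converge, and on which $\sigma_n/h^b$ and $\sigma_n/(g^2+h^b)$ converge in $[0,\infty]$. We first show that $r_n^0$ is unavoidable.

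- If $\sigma_n=o(g^2+h^b)$, apply Lemma 3.8 b) with $\delta_n=\max\{\sigma_n^{1/4}(r_n^0)^{1/2},\,r_n^0/\ln n\}$.
- Otherwise $r_n^0\asymp\sqrt{\sigma_n}$. If $g\prec\sqrt{\sigma_n}$, apply Lemma 3.8 c) with $\delta_n=\sqrt{\sigma_n}/\ln n$.
- In the remaining case $g\approx\sqrt{\sigma_n}$, so $r_n^0\approx(nh^D)^{-1/5}$. Apply Lemma 3.8 a) with $\delta_n=(nh^D)^{-1/5}/\ln n$.

Let $\rho_n=\min(1,r_n)$. If $\rho_n\approx r_n^0$, we are done. Otherwise $r_n^0\prec\rho_n$, which forces $1\prec w_n$. Put $\lambda_n=\sqrt{w_n}/\ln n$ and $\delta_n=\rho_n/\ln n$. Then $g\prec\delta_n$ and, for large $n$,

$$h^b\le\delta_n^2=o\big(\lambda_n(h^b+\sigma_n)\big).$$

Lemma 3.8 d) applies if $h^b=O(\sigma_n)$, and Lemma 3.8 e) applies if $\sigma_n=o(h^b)$. □

All the following lemmas assume (A1)–(A6).

**Lemma 3.3.** We have

$$\max_{i\le n}|p_i/\bar p_i-1|=o_{\mathbf P}(1),\qquad \max_{i:\,|Y_i|\le3/2}|p_i/\bar p_i-1|=O_{\mathbf P}\big(\sqrt{\ln n/n}\big).$$

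A left-tail version of the first bound appears in [17] under conditions that include $\int \mathrm dF/G^2<\infty$. We need it for every $\gamma$.

**Lemma 3.4.** We have $\sup_{x\in\mathcal S,\,|y|\le1}|V_n(x,y)-V(x,y)|=O_{\mathbf P}(\sigma_n)$. Let $M_n^\circ$ be the part of $M_n$ coming from the indices with $|Y_i|\le3/2$. With probability tending to one, $cI\preceq M_n^\circ(x)\preceq CI$ for all $x\in\mathcal S$.

**Lemma 3.5.** We have $\sup_{x\in\mathcal S}|v(x)|=O_{\mathbf P}(1+\sqrt{w_n})$. For fixed $x\in\mathcal S$, $|v(x)|=O_{\mathbf P}(1)$.

The next lemma shows that the factor $\sqrt{w_n}$ is reached. Call a sequence $\lambda_n$ *admissible* if $\lambda_n\to\infty$ and $\lambda_n^2=o(w_n)$. Let $\mathcal G_n$ be the $\sigma$-algebra generated by all the $Y_i$ and by those $X_i$ for which $Y_i<-3/2$.

**Lemma 3.6.** Let $\lambda_n$ be admissible, and suppose that $f(y|x)$ does not depend on $x$ for $y<-3/2$. Let $E_n\subset B(x_0,r_0/2)$ be Borel sets with $\liminf_n\mathbb P(X\in E_n)>0$. There is a $\mathcal G_n$-measurable point $x_n\in\mathcal S$ such that, with probability tending to one,

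$$d(x_n,E_n)\le h/\lambda_n\qquad\text{and}\qquad|v(x_n)|\ge c\lambda_n.$$

Our reference density, which does not depend on $x$, is

$$f_0(y)=\tfrac1{36}(9-y^2)\,1_{\{|y|\le3\}}.$$

**Lemma 3.7.** Let $f=f_0$ and let $x_n\in\mathcal S$ be $\mathcal G_n$-measurable. For unit vectors $\omega$, put

$$Z=V_n(x_n,\cdot)-V(x_n,\cdot),\qquad \nu=\frac{\mu f_0}{G}\int H^2,\qquad \varsigma(\omega)^2=h^{-D}\int K_{x_n}^2(\omega^\top z_{x_n})^2\,\mathrm d\mathbb P_X.$$

Then $c\le\varsigma(\omega)\le C$. If $J_n\subset[-1,1]$ are deterministic closed intervals with $|J_n|/g\approx n^\vartheta$, where $\vartheta>0$, then uniformly in $\omega$

$$\sqrt{2\vartheta\min_{J_n}\nu}-o_{\mathbf P}(1)\le\frac{\max_{J_n}\omega^\top Z}{\varsigma(\omega)\sigma_n}\le\sqrt{2\vartheta\max_{J_n}\nu}+o_{\mathbf P}(1).$$

**Lemma 3.8.** A positive sequence $\delta_n\to0$ is unavoidable in each of the following cases.

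a) $nh^D\delta_n^5\to0$.

b) $\sigma_n=o(\delta_n^2)$ and $\delta_n=o(g+h^{b/2})$.

c) $g\prec\delta_n$ and $\delta_n^2=o(\sigma_n)$.

d) $g\prec\delta_n$, $h^b=O(\sigma_n)$ and $\delta_n^2=o(\lambda_n\sigma_n)$ for an admissible $\lambda_n$.

e) $g=o(\delta_n)$, $\sigma_n=o(h^b)$ and $h^b\le\delta_n^2=o(\lambda_nh^b)$ for an admissible $\lambda_n$.

## 4. CHOICE OF THE BANDWIDTHS

### 4.1. The best exponent

**Theorem 4.1.** Assume (A1)–(A5). Let $\kappa$ be given by (1), and let $\kappa_0=1/(5+2s)$.

i) For all bandwidths satisfying (A6), the sequence $n^{-\kappa}$ is unavoidable.

ii) For suitable bandwidths satisfying (A6), $\mathcal E_n=O_{\mathbf P}(n^{-\kappa}(\ln n)^{1/4})$.

iii) With $g=n^{-\kappa_0}$ and $h^b=g^2$, the uniform errors of $\theta_n^K$ and $\theta_n^\circ$ are $O_{\mathbf P}(n^{-\kappa_0}(\ln n)^{1/4})$. Moreover, $\kappa<\kappa_0$ if and only if $\gamma s>5/2$.

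*Proof.* Put $\tau=1/(1+\gamma)$. The condition $\gamma s\le5/2$ is equivalent to $\tau\ge2s\kappa_0$. The last two expressions in (1) are strictly increasing in $\tau$ and equal $\kappa_0$ at $\tau=2s\kappa_0$. Together with Theorem 3.2 iii), this proves iii).

Along a subsequence, let $h^b\approx n^{-t}$ and $g\approx n^{-a}$. Then $r_n\approx n^{-k}$, where

$$k=\min\Big\{a,\ \tfrac12\min\Big(t,\frac{1-st-a}2\Big)-\tfrac14(st-\tau)_+\Big\}.$$

It follows that

$$t\ge2k,\qquad st\le1-5k,\qquad(2-s)t\ge4k-\tau,\qquad2st\le1+\tau-5k.$$

The first two inequalities give $k\le\kappa_0$. If $s\ge2$, the first and third give $k\le\tau/(2s)$. If $s<2$, the last two give $(10+3s)k\le2-s+(2+s)\tau$. Thus $k\le\kappa$, and i) follows from Theorem 3.2 ii).

For ii), take $g=n^{-\kappa}$ and $h^b=n^{-t}$. In the first two regimes choose $t=2\kappa$, so that $st\le\tau$ and $(1-st-\kappa)/2\ge t$. In the third choose $t=(1-\kappa)/(2+s)$, so that $(1-st-\kappa)/2=t\ge2\kappa$ and $(2-s)t=4\kappa-\tau$. In each case $r_n=O(n^{-\kappa}(\ln n)^{1/4})$, and Theorem 3.2 i) applies. □

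### 4.2. Inconsistency for a fixed law

When the magnified noise dominates, the estimator locates the maximum of the variance function $f_0/G$ instead of the maximum of $f_0$.

**Theorem 4.2.** Assume (A1)–(A6), $f=f_0$, and $m(x)=m_0(x)e_1$ on $\mathcal S$ for small $h$. Suppose that $g\approx n^{-a}$ with $a>0$ and that $w_n\sigma_n^2\to\infty$.

Then there are random points $x_n\in\mathcal S$ such that the distance from $\theta_n(x_n)$ to the set of maximizers of $f_0/G$ on $[-1,1]$ tends to zero in probability. In particular, if $\Gamma(u)=u^\gamma$, then $\mathbf P(\mathcal E_n\ge c)\to1$ for some $c>0$.

*Proof.* The sequence $\lambda_n=w_n^{1/4}\sigma_n^{-1/2}$ is admissible, and $\lambda_n\sigma_n\to\infty$. Take $x_n$ from Lemma 3.6 with $E_n=B(x_0,r_0/2)$, and put $\omega=v(x_n)/|v(x_n)|$. With probability tending to one,

$$\sup_y|\omega^\top V(x_n,y)|\le C/\lambda_n=o(\sigma_n).$$

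Hence $\theta_n(x_n)$ maximizes a function equal to $\omega^\top Z+o_{\mathbf P}(\sigma_n)$.

Fix an open neighbourhood of the set of maximizers of $\nu$. For some $\epsilon>0$, its complement in $[-1,1]$ is covered by finitely many intervals of positive length on which $\nu\le\max\nu-2\epsilon$. There is also such an interval on which $\nu\ge\max\nu-\epsilon$. Lemma 3.7 with $\vartheta=a$ shows that $\theta_n(x_n)$ lies in the neighbourhood with probability tending to one.

Finally, $\theta\equiv0$. The function $f_0/F^\gamma$ has a negative derivative at $0$, so $0$ is not one of its maximizers. □

## 5. EXAMPLES

**Example 1.** Let $X$ have a positive $b$-Hölder density on $[0,1]^D$, with the Euclidean distance, and let $\mathcal S=[1/4,3/4]^D$. Take $\beta(x',x)=x'-x$, which gives the classical local linear estimator, or take a single coordinate of $x'-x$. Then (A1) and (A2) hold, and (A4) follows from a change of variables and symmetry. Table 1 lists the resulting exponents.

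| $D$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Kernel or trimmed, any $\gamma$ | 1/7 | 1/9 | 1/11 | 1/15 | 1/25 |
| Local linear, $\gamma=1$ | 1/7 | 1/9 | 1/12 | 1/20 | 1/40 |
| Local linear, $\gamma=4$ | 8/65 | 1/20 | 1/30 | 1/50 | 1/100 |
| Local linear, $\gamma\to\infty$ | 1/13 | 0 | 0 | 0 | 0 |

**Tab. 1.** The exponents $\kappa_0$ and $\kappa$ for $b=1$.

**Example 2.** For $D>1$ and $a\in[0,1]$, consider the Mandelbrot–Van Ness curves [11]

$$\xi_a(t)=c_D\big\{(a-t)_+^{1/D-1/2}-(-t)_+^{1/D-1/2}\big\},\qquad t\in\mathbb R,$$

where $t_+^p=0$ for $t\le0$. By scaling, $c_D$ can be chosen so that the $L^2$ distance is $d(\xi_a,\xi_{a'})=|a-a'|^{1/D}$.

Let $\mathcal F$ be this family of curves, and let $X=\xi_A$ with $A$ uniform on $[0,1]$. Set

$$\mathcal S=\{\xi_a:1/4\le a\le3/4\},\qquad \beta(\xi_{a'},\xi_a)=\operatorname{sign}(a'-a)\,|a'-a|^{1/D}.$$

Take the quadratic kernels used in [2], $f=f_0$, $G=F^\gamma$ and $h=g=n^{-1/(D+3)}$. Up to logarithms, these bandwidths minimize the bound of [2, Theorem 4.6] with $b_1=b_2=1$.

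Assumptions (A1)–(A6) hold, and $M(x)$ is diagonal by symmetry. The hypotheses (U1)–(U8) of [2] hold as well:

- Small balls centred in $\mathcal S$ have mass $2r^D$, and $f_0$ is Lipschitz. This gives (U1) and (U2).
- We have $|\beta|=d$, and both $\beta$ and $K$ are Lipschitz. This gives (U3) and (U4).
- The covering number of $\mathcal S$ at radius $\ln n/n$ is of order $(n/\ln n)^D$, and $nh^Dg=n^{2/(D+3)}$. This gives (U5).
- The first expression in (U6) equals $D\int_0^1t^{D+1}K(t)\,\mathrm dt>0$, and $\beta(\cdot,x)$ integrates to zero over $B(x,h)$.
- (U7) and (U8) hold with $j=2$. Here (U8) is read, as it must be at a maximum, with $1\le l<j$ and with $|f^{(j)}|$ bounded below.

Nevertheless,

$$w_n\sigma_n^2=n^{(D-2)/(D+3)-1/(1+\gamma)}\ln n,$$

which tends to infinity whenever $\gamma(D-2)\ge5$. By Theorem 4.2, the estimator is then not uniformly consistent.

So Theorems 4.2 and 4.6 of [2] need a further assumption on the truncation, such as the condition $G(a_F)>0$ used in their proofs. The choice $\gamma=1/2$, $D=12$ shows that $\int \mathrm dF/G<\infty$ is not enough.

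## CONCLUSION

Under (A1)–(A6), left truncation multiplies the covariate bias and the noise of the local linear criterion by $1+\sqrt{w_n}$ at the worst point. When $\gamma D>5b/2$, no bandwidths allowed by (A6) remove the resulting polynomial loss. The loss is absent from the bound at a fixed point, and it disappears when responses far from the search interval are left out of the least squares fit. The lower bounds are sharp in the exponent. We have not determined the exact logarithmic factors, and we have not treated data-driven bandwidths or exponentially small ball probabilities.

## APPENDIX

Put $U_i=F(Y_i)$ and $W_i=F(T_i)$. By (A5), the pairs $(U_i,W_i)$ form a truncated sample from the uniform law and $\Gamma$, whatever $f$ is. Almost surely this transformation preserves the order of the observations. The variable $U_i$ has density $\Gamma/\mu$, so

$$\mathbf P(U_i\le t\varepsilon_n)\asymp t^{1+\gamma}/n\qquad(t\varepsilon_n\le1).\tag{5}$$

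By (A1), an $r$-separated set has at most $Cr^{-D}$ points, and the balls of radius $2r$ around these points have bounded overlap. By (A6), $h^Dg\ge1/n$ for large $n$.

*Proof of Lemma 3.3.* Let $\Gamma_n$ be the product-limit estimator of the transformed sample, so that $G_n(Y_i)=\Gamma_n(U_i)$. Woodroofe [16, Theorem 2] proved that $\sup|G_n-G|\to0$ in probability for continuous $F,G$ with $a_G\le a_F$ and $b_G\le b_F$. Applied to the transformed sample, this gives the first claim for the indices with $U_i>1-a_0$. It also shows that $\Gamma_n(1-a_0)>0$ with probability tending to one.

Let $a$ be either $a_0$ or $\varepsilon_n/\ln n$, and put

$$\Delta=\sqrt{\frac{\ln n}{n\Gamma(a)}},\qquad R(u)=\frac{\Gamma(u)(1-u)}\mu.$$

In both cases $\Delta\prec1$. Given $(U_i,W_i)$, the variable $N_i-1$ is binomial with parameters $n-1$ and $R(W_i)$. By Bernstein's inequality, with probability tending to one, $N_i=nR(W_i)(1+O(\Delta))$ for all $i$ with $a<W_i\le1-a_0$. Thus, for $a\le u\le1-a_0$,

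$$\ln\frac{\Gamma_n(1-a_0)}{\Gamma_n(u)}=(1+O(\Delta))\Lambda_n(u),\qquad\Lambda_n(u)=\sum_i\frac{1_{\{u<W_i\le1-a_0\}}}{nR(W_i)}.$$

The law of $W_i$ is $R\,\mathrm d\Gamma/\Gamma$, so $\Lambda_n(u)$ has mean $\Lambda(u)=\ln(\Gamma(1-a_0)/\Gamma(u))$. Its summands and its variance are at most $C/(n\Gamma(a))$. Apply Bernstein's inequality at $n+1$ points with equally spaced values of $\Lambda$, and use monotonicity between them. This gives $\sup|\Lambda_n-\Lambda|=O_{\mathbf P}(\Delta)$. Therefore

$$\max_{i:\,a\le U_i\le1-a_0}|\ln(p_i/\bar p_i)|=O_{\mathbf P}\big((1+\Lambda(a))\Delta\big).$$

The choice $a=a_0$ gives the second claim. For $a=\varepsilon_n/\ln n$ we have $\Lambda(a)=O(\ln n)$, and $\mathbf P(\min_iU_i<a)\to0$ by (5). This completes the first claim. □

*Proof of Lemma 3.4.* Let $\bar V_n$ and $\bar M_n^\circ$ be defined with $\bar p_i$ in place of $p_i$. For $g\le 1/2$, only indices with $|Y_i|\le3/2$ contribute, and for these $\bar p_i\le C/n$.

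By (3), $\mathbf E\bar V_n=V$. The summands and the variance of each coordinate are at most $C/(nh^Dg)$. The Lipschitz constants of $\bar V_n$ and $V$ in $(x,y)$ are polynomial in $n$. Bernstein's inequality on a net of polynomial size gives $\sup|\bar V_n-V|=O_{\mathbf P}(\sigma_n)$. By Lemma 3.3,

$$\sup|V_n-\bar V_n|\le O_{\mathbf P}\big(\sqrt{\ln n/n}\big)\sup e_1^\top\bar V_n=o_{\mathbf P}(\sigma_n).\tag{6}$$

The same argument gives $\sup|M_n^\circ-\mathbf E\bar M_n^\circ|=o_{\mathbf P}(1)$. Finally, $(3/L)M\preceq\mathbf E\bar M_n^\circ\preceq M\preceq CI$, and (A4) applies. □

*Proof of Lemma 3.5.* Since $M_n\succeq M_n^\circ$, Lemmas 3.3 and 3.4 and formula (4) give, with probability tending to one and for all $x\in\mathcal S$,

$$c|v(x)|^2\le e_1^\top M_n(x)e_1\le Ch^{-D}\sum_i\bar p_i1_{B(x,h)}(X_i).\tag{7}$$

By (3), the right side has bounded mean. This proves the pointwise claim.

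Fix $\alpha\in(0,1)$ and put $\tilde p_i=\bar p_i1_{\{U_i\ge\alpha\varepsilon_n\}}$. By (5), $\tilde p_i=\bar p_i$ for all $i$ outside an event of probability at most $C\alpha^{1+\gamma}$. Fix an integer $k>1/\gamma$. For $j\ge k+1$,

$$n\mathbf E\tilde p_1^{\,j}=\int_{\alpha\varepsilon_n}^1\Big(\frac\mu{n\Gamma(u)}\Big)^{j-1}\mathrm du\le C_{\alpha,j}\,\varepsilon_n^j.$$

Let $B_l$ be the balls of radius $2h$ around a maximal $h$-separated subset of $\mathcal S$. Put

$$Q_l=\sum_i\tilde p_i1_{B_l}(X_i),\qquad \pi_{j,l}=n\mathbf E\big[\tilde p_1^{\,j}1_{B_l}(X_1)\big].$$

Then $\mathbf EQ_l=\pi_{1,l}\le Ch^D$, and Hölder's inequality gives $\pi_{2,l}^k\le\pi_{1,l}^{k-1}\pi_{k+1,l}$. By Rosenthal's inequality and bounded overlap,

$$\sum_l\mathbf E|Q_l-\mathbf EQ_l|^{2k}\le C\sum_l(\pi_{2,l}^k+\pi_{2k,l})\le C_\alpha h^{2kD}(w_n^{k+1}+w_n^{2k}).$$

Hence $h^{-D}\max_lQ_l=O_{\mathbf P}(1+w_n)$. Each ball $B(x,h)$ with $x\in\mathcal S$ lies in some $B_l$. Use (7) and let $\alpha\to0$. □

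*Proof of Lemma 3.6.* Put $r=h/\lambda_n$. Apply (A2) at radius $r/2$ and round to a sufficiently fine finite net. This gives a measurable map $\zeta$ with

$$d(x',\zeta(x'))\le r,\qquad cr\le|\beta(x',\zeta(x'))|\le Cr\qquad(x'\in\mathcal F).$$

Let $t=t_n\to\infty$ so slowly that $t\varepsilon_n\to0$ and $t^{2+2\gamma}\lambda_n^2=o(w_n)$. Call an index $i$ *low* if $U_i\le t\varepsilon_n$. For large $n$, a low index has $Y_i<-3/2$, and given that $i$ is low, $X_i$ has the law of $X$.

By (5), with probability tending to one some low index has $X_i\in E_n$. Denote the first such index by $*$ and put $x_n=\zeta(X_*)$. If there is none, put $x_n=x_0$. For large $n$, this point is $\mathcal G_n$-measurable and lies in $\mathcal S$.

Next, let

$$\Sigma_i=h^{-D}\sum_{k\ne i}\bar p_k1_{B(X_i,2h)}(X_k).$$

By (3), $\mathbf E(\Sigma_i\mid X_i,Y_i)\le C$. By (5) and Markov's inequality, the probability that some low index has $\Sigma_i>t^{2+\gamma}$ is at most $C/t$.

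Write $z_{x_n}(X_*)=z_*=(1,\beta_*)$, so that $|\beta_*|\asymp1/\lambda_n$. Note that $K_{x_n}(X_*)\to K(0)$. By Lemma 3.3, with probability tending to one,

$$M_n(x_n)=\Omega z_*z_*^\top+M',\qquad\Omega\ge cw_nt^{-\gamma},\qquad0\preceq M'\preceq Ct^{2+\gamma}I.$$

The vector $v'=(1,-\beta_*/|\beta_*|^2)$ is orthogonal to $z_*$. The minimality in (4) gives

$$\Omega\,(v(x_n)^\top z_*)^2\le v'^\top M'v'\le Ct^{2+\gamma}\lambda_n^2.$$

By the choice of $t$, $|v(x_n)^\top z_*|\le1/2$ for large $n$. The first coordinate of $v(x_n)$ is 1, so $|v(x_n)|\,|\beta_*|\ge1/2$. □

*Proof of Lemma 3.7.* The upper bound on $\varsigma$ follows from (A1)–(A3). By (A4) and the Cauchy–Schwarz inequality, $C_4\le\omega^\top M(x_n)\omega\le C\varsigma(\omega)$.

Bernstein's inequality on a grid gives, uniformly in $|y|\le1$,

$$\sum_i\bar p_iH_g(y-Y_i)=(H_g*f_0)(y)+O_{\mathbf P}(h^{D/2}\sigma_n),\qquad ng\sum_i\bar p_i^2H_g^2(y-Y_i)=\nu(y)+o_{\mathbf P}(1).$$

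It also shows that, with probability tending to one, every interval of length $4g$ contains at most $Cng$ responses. By (6), we may therefore replace $Z$, up to $o_{\mathbf P}(\sigma_n)$, by

$$\tilde Z(y)=\sum_i\bar p_iH_g(y-Y_i)\big\{h^{-D}(K_{x_n}z_{x_n})(X_i)-m(x_n)\big\}.$$

Fix $\omega$ and condition on $\mathcal G_n$. We work on events of probability tending to one on which the preceding estimates for the responses hold. The $X_i$ that contribute to $\tilde Z$ are conditionally independent, with the law of $X$. Thus $\omega^\top\tilde Z(y)$ is a sum of independent centred terms bounded by $B=C\sigma_n^2/\ln n$, with total variance

$$\Sigma^2=\big(\varsigma(\omega)^2\nu(y)+o(1)\big)\sigma_n^2/\ln n.$$

We use Kolmogorov's converse exponential inequality [9, Lemma 8.1]. For each $\epsilon>0$, such a sum exceeds $z$ with probability at least $\exp\{-(1+\epsilon)z^2/(2\Sigma^2)\}$, provided $z/\Sigma$ is large enough and $zB/\Sigma^2$ is small enough, depending only on $\epsilon$.

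For $z\asymp\sigma_n$, these two ratios have orders $\sqrt{\ln n}$ and $\sigma_n$. Combining this inequality with Bernstein's, we obtain

$$\mathbf P\big(\omega^\top\tilde Z(y)>t\,\varsigma(\omega)\sigma_n\mid\mathcal G_n\big)=n^{-t^2/(2\nu(y))+o(1)},\tag{8}$$

uniformly in $y$ and in $t$ in compact subsets of $(0,\infty)$.

The interval $J_n$ contains $n^{\vartheta+o(1)}$ points spaced $3g$ apart. The values of $\tilde Z$ at these points are conditionally independent, so (8) gives the lower bound.

A union bound and (8) give the upper bound on a grid of mesh $g/\ln n$, which also has $n^{\vartheta+o(1)}$ points. An increment of $\omega^\top\tilde Z$ over a distance at most $g/\ln n$ has terms bounded by $C\sigma_n^2/\ln^2n$ and variance at most $C\sigma_n^2/\ln^3n$. By Bernstein's inequality, all such increments on a finer grid of mesh $n^{-4}$ are $O_{\mathbf P}(\sigma_n/\ln n)$. Since $\tilde Z$ is $Cn^2$-Lipschitz, the upper bound extends to $J_n$.

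Finally, $\sup|Z|=O_{\mathbf P}(\sigma_n)$ by Lemma 3.4, and $\varsigma$ is uniformly Lipschitz. A finite net of the unit sphere gives uniformity in $\omega$. □

*Proof of Lemma 3.8.* Write $\delta=\delta_n$. We use densities of the form

$$f(y|x)=f_0(y)+\delta^2\psi(x)^\top\chi(y/\delta),\tag{9}$$

where $\psi$ and $\chi$ are scalar or vector valued. The fixed function $\chi$ is smooth and supported in $[-1,1]$, with $\int\chi=0$ and $|\chi''|\le1/36$. The function $\psi$ satisfies $|\psi|\le1$ and $\delta^2|\psi(x)-\psi(x')|\le d(x,x')^b$.

Then $|\chi|\le1/72$, and $1/36\le-\partial_y^2f\le1/12$ on $[-2,2]$. Since $f=f_0$ for $|y|\ge\delta$, it follows that $f\in\mathcal P$. We also use that $(H_g*f_0)(y)$ equals a constant minus $y^2/36$ on $[-1,1]$.

In a) and b), $\chi$ is scalar with $\chi'(0)\neq0$, and $\psi(x_0)$ is a fixed positive number. Then $\theta(x_0)=t_0\delta$, where the fixed number $t_0\ne0$ maximizes $-t^2/36+\psi(x_0)\chi(t)$.

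**a)** We use Le Cam's two-point method [15, Chapter 2]. Take $\psi(x)=c_0\{\mathbb E\,d(X,x_0)-d(x,x_0)\}$ with $c_0$ small. This is allowed because $d$ is bounded, by (A1). Since $\mathbb E\psi(X)=0$, the densities $f_0$ and (9) have the same $F$ and the same $G$.

Let $X_i'=X_i$ if $X_i\in B(x_0,h)$, and let $X_i'$ be a fixed dummy symbol otherwise. The estimator $\theta_n(x_0)$ is a function of the triples $(X_i',Y_i,T_i)$. The likelihood ratio of one such triple is

$$1+\delta^2\psi'(X_i')\chi(Y_i/\delta)/f_0(Y_i),$$

where $\psi'=\psi$ on the ball and $\psi'=O(h^D)$ at the dummy symbol. Its $\chi^2$ divergence is at most $Ch^D\delta^5=o(1/n)$.

The total variation distance between the two laws of $\theta_n(x_0)$ therefore tends to zero. Under one of them, the error is at least $|t_0|\delta/2$ with probability at least $1/2-o(1)$.

**b)** Take $\psi(x)=(1-d(x,x_0)^b/\delta^2)_+$. The perturbation changes $V(x_0,y)$ by at most

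$$C\delta^2\min\{1,(\delta^{2/b}/h)^D\}\,\min\{1,\delta/g\}=o(\delta^2).$$

By Lemmas 3.4 and 3.5, uniformly in $y$,

$$v(x_0)^\top V_n(x_0,y)=v(x_0)^\top m(x_0)\,(H_g*f_0)(y)+o_{\mathbf P}(\delta^2).$$

By (A4), $v(x_0)^\top m(x_0)\ge C_4-o_{\mathbf P}(1)$. Hence $\theta_n(x_0)=o_{\mathbf P}(\delta)$, whereas $\theta(x_0)=t_0\delta$.

**c) and d)** Take $f=f_0$, so that $\theta\equiv0$. In c), let $x_n=x_0$. In d), take $x_n$ from Lemma 3.6 with $E_n=B(x_0,r_0/2)$. Put $\omega=v(x_n)/|v(x_n)|$.

In c) we have $|\omega^\top m(x_n)|\le C$. In d), (A4) gives, with probability tending to one,

$$|\omega^\top m(x_n)|\le C(\lambda_n^{-1}+h^b).\tag{10}$$

In both cases, $\omega^\top V(x_n,\cdot)$ oscillates by $o_{\mathbf P}(\sigma_n)$ on $[-\delta,\delta]$.

Pass to a subsequence with $\delta/g\approx n^\vartheta$, $\vartheta>0$, and let $0<\eta<\vartheta$. By Lemma 3.7, with probability tending to one, the maximum of $\omega^\top Z$ on $[-\delta,\delta]$ exceeds its maximum on $[-n^{-\eta}\delta,n^{-\eta}\delta]$ by at least $c_\eta\sigma_n$. Hence $\mathbf P(|\theta_n(x_n)|>n^{-\eta}\delta)\to1$.

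**e)** Let $(x^l)$ be a maximal $6h$-separated subset of $B(x_0,r_0/4)$. It has at least $ch^{-D}$ points. Define

$$\phi(x)=c_0h^b\sum_l\frac{\beta(x,x^l)}h\,\min\Big\{1,\Big(3-\frac{d(x,x^l)}h\Big)_+\Big\}.$$

At most one summand is nonzero at any point. Thus $|\phi|\le Cc_0h^b$ and $\phi$ is $Cc_0h^{b-1}$-Lipschitz. For small $c_0$, the function $\psi=\phi/\delta^2$ is allowed in (9).

Choose $\chi:\mathbb R\to\mathbb R^q$ supported in $[1/2,1]$, with range containing $\pm c_1$ times each coordinate vector for some $c_1>0$. A sum of $2q$ disjoint signed bumps will do. Then $\theta\equiv0$.

For a small fixed $\alpha\le1/2$, apply Lemma 3.6 with $E_n=\bigcup_lB(x^l,\alpha h)$, which has probability at least $c\alpha^D$. With probability tending to one, $x_n$ is within $2\alpha h$ of some $x^l$. On $B(x_n,h)$ we then have

$$\phi=c_0h^b\{\beta(\cdot,x_n)/h+O(\alpha)\}.$$

Write $\omega=v(x_n)/|v(x_n)|=(\omega_0,\omega')$, so that $|\omega_0|\le C/\lambda_n$, and put $\Psi=h^{-D}\int K_{x_n}z_{x_n}\phi^\top\,\mathrm d\mathbb P_X$. By (A4),

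$$\omega^\top\Psi\omega'=c_0h^b\big\{\omega^\top M(x_n)(\omega-\omega_0e_1)+O(\alpha)\big\}\ge c_0h^b(C_4-C/\lambda_n-C\alpha).$$

So $|\Psi^\top\omega|\ge ch^b$ when $\alpha$ is small and $n$ is large.

Convolution with $H_g$ changes $\chi(\cdot/\delta)$ by $O(g/\delta)=o(1)$. By (10), Lemma 3.4 and the hypotheses of e), uniformly in $|y|\le\delta$,

$$\omega^\top V_n(x_n,y)=\omega^\top m(x_n)\,(H_g*f_0)(0)+\omega^\top\Psi\chi(y/\delta)+o_{\mathbf P}(h^b).$$

The middle term vanishes for $|y|\le\delta/2$ and is at least $ch^b$ somewhere in $[\delta/2,\delta]$. Hence $\mathbf P(|\theta_n(x_n)|>\delta/2)\to1$. □
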